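# EXACT RELAXATION WITHOUT LINEARIZATION IN SWITCHING CONTROL FOR SEMILINEAR HEAT EQUATIONS UNDER A SHARP SIGN CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous-or-off control of a semilinear heat equation in at most three space dimensions, with finitely many actuators, a terminal cost and total variation switching costs. The reaction $f$ and the terminal integrand $\phi$ are of class $C^2$, with $f'$, $f''$, $\phi''$ bounded. Suppose that $\phi''(r)\le0$ and $\phi'(r)f''(s)\le0$ for all $r,s$. We show that the problem then has an exact convex relaxation in which neither the equation nor the cost is linearized: almost every threshold of a relaxed minimizer is a global minimizer. A randomized sequential relaxation method attains the global optimal value up to an expected error $\varepsilon$ with $O(\varepsilon^{-2})$ exact state and adjoint solves and convex subproblems. For actuators of bounded overlap, the constant is independent of their number and of the switching cost. The sign condition is sharp. For every other pair $(f,\phi)$, including quadratic tracking, the relaxation is non-convex for suitable data, and approximating the optimal value is NP-hard when the actuators, their costs and the diffusion coefficient form the input.

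**Mathematics Subject Classification.** 35K58, 49M20, 49M41, 90C11, 90C26.

*Keywords and phrases:* Semilinear heat equation, mixed-integer optimal control, exact relaxation, submodularity, global optimization.

## Introduction

Burners, coolers and dosing pumps cannot be throttled all the way down to zero. They either run within an operating range or stand still, and each start causes wear. When such devices drive a nonlinear reaction, the decision to use them is often a global one. A little heat supplied to an exothermic mixture is lost, whereas a sufficient amount ignites it. Similar thresholds arise when a logistically growing population is to be suppressed. Derivatives at the current operating point do not reveal them.

The available methods for mixed-integer control of partial differential equations (PDEs) offer limited guarantees in this situation. Relaxation followed by rounding [1] gives nearly optimal controls if switching is free and the relaxed problem can be solved globally. Trust-region and proximal methods handle total variation (TV) costs [2–4], but their convergence theory concerns stationary points. Buchheim *et al.* [5] compute global $\varepsilon$-minimizers for the linear heat equation by branch-and-bound. For semilinear elliptic problems without integer variables, Ahmad Ali *et al.* [6] certify global optimality when the adjoint state is small.

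Our starting point is the work of Bock de Barillas, Hante and Hintermüller [7], which builds on [8]. They consider continuous-or-off control of the linear heat equation and prove that, once the objective is linearized, thresholding a relaxed solution yields an optimal binary one. They propose to use this step repeatedly and to treat nonlinear equations by linearizing them as well. They leave open which other objectives permit exact relaxation, whether sequential relaxation converges, and whether a stronger bang-bang principle holds.

In the following, we address these questions for a reaction $f$ and a terminal integrand $\phi$ with $f',f'',\phi''$ bounded, in dimension $d\le3$. The decisive property is the sign condition
$$\phi''(r)\le0\quad\text{and}\quad\phi'(r)f''(s)\le0\qquad\text{for all }r,s\in\mathbb R. \tag{S}$$
It holds, *e.g.*, when the total terminal state is maximized under a convex reaction or minimized under a concave one. Under (S), the terminal cost is a *concave* function of the input, and sequential linearization can stop arbitrarily far from the optimal value (Example 3.3). Nevertheless, (S) gives an exact convex relaxation without any smallness assumption (Theorem 2.2). It also gives a necessary and sufficient condition for global optimality (Theorem 2.3) and a strong bang-bang principle for all but countably many energy prices (Theorem 2.4).

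The main result is Theorem 3.1. Under (S), a modified sequential relaxation method converges in expectation to the *global* optimal value at the rate $N^{-1/2}$, with two state and two adjoint solves in each of its $N$ steps. For bounded overlap, the constant depends neither on the number of actuators nor on the switching cost. Theorem 4.2 shows that no other pair $(f,\phi)$ has a convex relaxation of this form for all data, and that every other pair leads to NP-hard problems with many actuators. The quadratic tracking functional of [7] belongs to this second class.

Our approach draws on submodular optimization. The closest PDE result is due to Buchheim, Kuhlmann and Meyer [9], who proved pointwise concavity and submodularity of semilinear elliptic states with respect to static controls and derived cutting planes for an integer program. The relaxation below is a Choquet–Lovász extension [10, 11], and the lifting of the continuous control follows Bach [12]. Its subgradients and duality are continuous versions of those of Edmonds [13]. For the link with total variation and generic uniqueness, see [14]. General methods for submodular minimization use a number of function values that grows with the number of variables [12, 15]. We avoid this growth by combining adjoint states and a heat kernel estimate with the randomized telescoping idea of Rhee and Glynn [16]. The alternative between submodularity and hardness has a well-known counterpart for valued constraints [17].

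Section 1 states the problem and proves a comparison result for adjoint states. Section 2 treats the relaxation, Section 3 the algorithm and Section 4 the necessity of (S). Section 5 collects open questions.

## 1. Problem formulation and preliminary results

We consider the problem
$$\min\ H=\int_\Omega\phi(y(T,x))\,dx+\sum_{i=1}^M\int_0^Tv_i(t)\,c_i(t,u_i(t))\,dt+\beta\sum_{i=1}^M\mathrm{TV}(v_i) \tag{1.1a}$$
subject to
$$\partial_ty-a\Delta y=f(y)+g+\sum_{i=1}^Mv_i(t)u_i(t)\chi_{\omega_i}(x)\quad\text{on }Q=(0,T)\times\Omega, \tag{1.1b}$$
$$y=0\ \text{ on }(0,T)\times\partial\Omega,\qquad y(0)=y_0, \tag{1.1c}$$
$$(u_i(t),v_i(t))\in\{(0,0)\}\cup\big([u_a,u_b]\times\{1\}\big)\quad\text{a.e. on }(0,T). \tag{1.1d}$$

Here $\Omega\subset\mathbb R^d$, $d\le3$, is a bounded connected Lipschitz domain, $a>0$, $0<u_a\le u_b$, $y_0\in L^\infty(\Omega)$ and $g\in L^\infty(Q)$. The total variation is taken on the open interval $(0,T)$. We allow $\beta\ge0$, and for $\beta=0$ the last term in (1.1a) is omitted. The sets $\omega_i\subset\Omega$ have positive measure, and $\nu$ is a bound for their overlap, *i.e.*, $\sum_i\chi_{\omega_i}\le\nu$.

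The running costs $c_i$ are measurable in $t$ and $C^1$ in $u\in[0,u_b]$, with $c_i$ and $\partial_uc_i$ bounded. They need not be convex or non-negative. The choice in [7] is $\frac\alpha2|u-u_{\rm ref}(t)|^2$. Throughout the paper we assume
$$f,\phi\in C^2(\mathbb R),\qquad|f'|,\ |f''|,\ |\phi''|\le\Lambda. \tag{1.2}$$
Condition (S) is assumed only where stated.

We use the following notation.

1. The set of inputs is $U=\{w\in L^\infty(0,T;\mathbb R^M):0\le w_i\le u_b\}$, and $Bw=\sum_iw_i\chi_{\omega_i}$.
2. For $w\in U$, $y_w$ is the weak solution of (1.1b)–(1.1c) with $v_iu_i$ replaced by $w_i$. We set $\Phi(w)=\int_\Omega\phi(y_w(T))\,dx$.
3. The adjoint state $p_w$ has zero boundary values and solves
$$-\partial_tp-a\Delta p=f'(y_w)p,\qquad p(T)=\phi'(y_w(T)).$$
4. $S(t)$ is the Dirichlet semigroup generated by $a\Delta$. Its kernel satisfies $0<G(t,x,x')\le(4\pi at)^{-d/2}$ and $\int_\Omega G(t,x,x')\,dx'\le1$, see [18].

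Since $f$ is Lipschitz, the state and the adjoint exist and are unique, see, *e.g.*, [19]. We recall the comparison principle. Let $\partial_t\zeta-a\Delta\zeta=\kappa\zeta+b$ with zero boundary values and $\|\kappa\|_{L^\infty(Q)}\le\Lambda$. Then $\zeta\ge0$ whenever $\zeta(0)\ge0$ and $b\ge0$, and in general
$$|\zeta(t)|\le e^{\Lambda T}\Big(S(t)|\zeta(0)|+\int_0^tS(t-s)|b(s)|\,ds\Big). \tag{1.3}$$
The same holds backward in time. In particular, for all $w\in U$,
$$|y_w|\le Y:=e^{\Lambda T}\big(\|y_0\|_\infty+T(|f(0)|+\|g\|_\infty+\nu u_b)\big),\qquad|p_w|\le P:=e^{\Lambda T}\big(|\phi'(0)|+\Lambda Y\big).$$

Let $y=y_w$ and $\tilde y=y_{\tilde w}$. Testing the equation for $\tilde y-y$ with $p_w$ gives
$$\begin{aligned}\Phi(\tilde w)-\Phi(w)={}&\int_Qp_w\,B(\tilde w-w)+\int_Qp_w\big[f(\tilde y)-f(y)-f'(y)(\tilde y-y)\big]\\&+\int_\Omega\big[\phi(\tilde y)-\phi(y)-\phi'(y)(\tilde y-y)\big]_{t=T}.\end{aligned} \tag{1.4}$$
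By (1.2) and (1.3), the last two terms are $O(\|\tilde w-w\|_\infty^2)$. Hence the derivative of $\Phi$ at $w$ in direction $h$ is $\int_Qp_wBh$.

The next lemma contains all further information on the PDE that is needed in Sections 2 and 3.

**Lemma 1.1.** *Let $w,\tilde w\in U$.*

a) *There is a non-negative $\Gamma\in L^{9/4}(Q\times Q)$, independent of $w$ and $\tilde w$, such that*
$$|p_{\tilde w}-p_w|(t,x)\le\int_Q\Gamma(t,x,s,x')\,|B(\tilde w-w)|(s,x')\,ds\,dx'.$$
*It satisfies $\|\Gamma\|_{L^{9/4}}\le C(1+P)a^{-5d/18}$, where $C$ depends only on $d,|\Omega|,T,\Lambda$.*

b) *If* (S) *holds and $w\le\tilde w$, then $p_{\tilde w}\le p_w$.*

*Proof.* The difference $\tilde y-y$ solves a linear equation with a potential bounded by $\Lambda$, zero initial value and source $B(\tilde w-w)$. The difference $\pi=p_{\tilde w}-p_w$ solves
$$-\partial_t\pi-a\Delta\pi=f'(\tilde y)\pi+\big(f'(\tilde y)-f'(y)\big)p_w,\qquad\pi(T)=\phi'(\tilde y(T))-\phi'(y(T)). \tag{1.5}$$

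a) We apply (1.3) to both equations and use the semigroup property. This gives the estimate with
$$\Gamma(t,x,s,x')=\Lambda e^{2\Lambda T}\Big(G(2T-t-s,x,x')+P\int_0^{2T}G(\tau,x,x')\,d\tau\Big).$$
The kernel bounds imply
$$\|G(\tau)\|_{L^{9/4}(\Omega\times\Omega)}\le|\Omega|^{4/9}(4\pi a\tau)^{-5d/18}.$$
The second part of $\Gamma$ lies in $L^{9/4}$ by Minkowski's inequality, because $5d/18<1$. For the first part, note that $(2T-t-s)^{-5d/8}$ is integrable over $(0,T)^2$, because $5d/8<2$.

b) By comparison, $y\le\tilde y$. Since $\phi''\le0$, we get $\pi(T)\le0$. If $f''\equiv0$ or $\phi'\equiv0$, the source $(f'(\tilde y)-f'(y))p_w$ in (1.5) vanishes. Otherwise, (S) forces $f''$ and $\phi'$ to have constant and opposite signs. Then $p_w$ has the sign of $\phi'$ and $f'(\tilde y)-f'(y)$ has the sign of $f''$, so the source is non-positive. In all cases, $\pi\le0$. □

The same signs, inserted in (1.4), show that $\Phi$ is concave under (S). Replacing $\{0,1\}$ by $[0,1]$ in (1.1) therefore does not in general produce a convex problem.

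**Remark 1.2.** In Sections 1–3, conditions (1.2) and (S) are needed only on a compact interval that contains $0$ and the values of all $y_w$, $w\in U$. The proofs are also unchanged if $\phi$ depends measurably on $x$, provided that $\phi(\cdot,0)$ and $\phi'(\cdot,0)$ are bounded and (1.2), (S) hold for all $x$. For $f=0$ and bounded $y_d$, this covers linearized tracking functionals as in [7]. It also covers $\phi=-\frac12|y-y_d(x)|^2$, *i.e.*, the search for the switching pattern with the worst tracking error.

## 2. Exact relaxation of the nonlinear problem

We represent a control by its subgraph. Let
$$X=\{1,\dots,M\}\times(0,T)\times(0,u_b),$$
equipped with the measure $m$ given by $|\omega_i|\,dt\,dr$ on the $i$-th component. Its mass satisfies $|X|\le\nu u_bT|\Omega|$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and the norm of $L^2(X,m)$.

Let $\tilde\Theta$ be the convex set of all measurable $z:X\to[0,1]$ with the following properties:

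- $z(i,t,\cdot)$ is non-increasing;
- $z(i,t,r)=v_i(t)$ does not depend on $r$ for $r<u_a$;
- $v_i\in\mathrm{BV}(0,T)$ if $\beta>0$.

Let $\Theta$ be the set of binary elements of $\tilde\Theta$. These are exactly the functions $z=\chi_{\{r<u_i(t)\}}$ for feasible controls $(u,v)$ of finite cost, and we identify such controls with $z$.

For $z\in\tilde\Theta$ we define
$$E(z)=\sum_{i=1}^M\int_0^T\Big(c_i(t,u_a)v_i(t)+\int_{u_a}^{u_b}\partial_uc_i(t,r)\,z(i,t,r)\,dr\Big)dt+\beta\sum_{i=1}^M\mathrm{TV}(v_i),$$
and we set $E=+\infty$ elsewhere. This functional is proper, convex and lower semicontinuous on $L^2(X)$. Write $z^\xi=\chi_{\{z>\xi\}}$. By Fubini's theorem and the coarea formula [20], every $z\in\tilde\Theta$ satisfies $z^\xi\in\Theta$ for almost all $\xi\in(0,1)$, and
$$E(z)=\int_0^1E(z^\xi)\,d\xi. \tag{2.1}$$

For arbitrary measurable $z:X\to[0,1]$ we put
$$w[z]_i(t)=\int_0^{u_b}z(i,t,r)\,dr,\qquad F(z)=\Phi(w[z]),\qquad\hat F(z)=\int_0^1F(z^\xi)\,d\xi.$$
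Then $H=F+E$ on $\Theta$. The relaxed problem is
$$\min_{z\in\tilde\Theta}\ R(z):=\hat F(z)+E(z). \tag{2.2}$$
In (2.2), each level set of $z$ drives its own copy of the nonlinear equation. We have $R=H$ on $\Theta$, and the point is to show that $R$ is convex.

The gradient of $F$ is
$$D(z)(i,t,r)=\frac1{|\omega_i|}\int_{\omega_i}p_{w[z]}(t,x)\,dx,\qquad|D(z)|\le P.$$
Let $K((i,t,r),(j,s,r'))$ be the mean of $\Gamma(t,\cdot,s,\cdot)$ over $\omega_i\times\omega_j$. Jensen's inequality gives
$$\|K\|_{L^{9/4}(X\times X)}\le(\nu u_b)^{8/9}\|\Gamma\|_{L^{9/4}}.$$
Lemma 1.1 a) and integration along the segment from $z$ to $\tilde z$ yield
$$|D(\tilde z)-D(z)|\le\int_XK(\cdot,e)\,|\tilde z-z|(e)\,dm(e), \tag{2.3}$$
$$|F(\tilde z)-F(z)-\langle D(z),\tilde z-z\rangle|\le\iint_{\{\tilde z\ne z\}^2}K\,dm\,dm. \tag{2.4}$$

A *ranking* is a measurable map $\varrho:X\to[0,1)$ with $m(\{\varrho<s\})=s|X|$ for all $s\in[0,1]$. We say that $\varrho$ *ranks* $z$ if $z$ is almost everywhere a non-increasing function of $\varrho$. Since $m$ is finite and has no atoms, every $z$ has such a ranking by Ryff's theorem [21, Ch. 2, Thm. 7.5]. Concretely, one sorts by decreasing values of $z$ and breaks ties by $t$.

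For a ranking $\varrho$ and integers $n\ge0$, $0\le j<2^n$, we define
$$I_{n,j}=\{j2^{-n}\le\varrho<(j+1)2^{-n}\},\qquad Z_{n,j}=\chi_{\{\varrho<j2^{-n}\}},\qquad q_n=\sum_jD(Z_{n,j})\,\chi_{I_{n,j}}.$$
Then $q_0=D(0)$. For even $j$, the functions $q_n$ and $q_{n-1}$ agree on $I_{n,j}$. Therefore
$$q_n-q_{n-1}=\sum_{j\text{ odd}}\Delta_{n,j},\qquad\Delta_{n,j}:=\big(D(Z_{n,j})-D(Z_{n,j-1})\big)\chi_{I_{n,j}}. \tag{2.5}$$

**Lemma 2.1.** *Let $\varrho$ be a ranking, let $z:X\to[0,1]$ be measurable, and put $C_1=|X|^{11/9}\|K\|_{L^{9/4}}^2$.*

a) *For $n\ge1$,*
$$\|q_n-q_{n-1}\|^2=\sum_{j\text{ odd}}\|\Delta_{n,j}\|^2\le C_12^{-10n/9}. \tag{2.6}$$
*In particular, $q_n$ converges in $L^2(X)$ to a function $q_\varrho$ with $|q_\varrho|\le P$.*

b) *If $\varrho$ ranks $z$, then $\hat F(z)=F(0)+\langle q_\varrho,z\rangle$.*

c) *If* (S) *holds, then $\hat F(z)\ge F(0)+\langle q_\varrho,z\rangle$, whether or not $\varrho$ ranks $z$.*

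*Proof.* The terms in (2.5) have disjoint supports, and $Z_{n,j}-Z_{n,j-1}=\chi_{I_{n,j-1}}$. By (2.3) and the Cauchy–Schwarz inequality,
$$\|\Delta_{n,j}\|^2\le2^{-n}|X|\iint_{I_{n,j}\times I_{n,j-1}}K^2.$$
These rectangles are disjoint, and their union has measure at most $2^{-n}|X|^2$. By Hölder's inequality, the integral of $K^2$ over the union is at most $\|K\|_{L^{9/4}}^2(2^{-n}|X|^2)^{1/9}$. This proves a).

Now let $A\subset X$ be measurable. We build up $A$ by adding the pieces $A\cap I_{n,j}$ in the order of increasing $j$. Applying (2.4) at each step gives
$$F(\chi_A)-F(0)=\sum_j\big\langle D(\chi_AZ_{n,j}),\chi_{A\cap I_{n,j}}\big\rangle+\epsilon_n,\qquad|\epsilon_n|\le\sum_j\iint_{I_{n,j}\times I_{n,j}}K. \tag{2.7}$$
Since $K$ is integrable, $\epsilon_n\to0$.

If $A=\{\varrho<s\}$, then $\chi_AZ_{n,j}=Z_{n,j}$ whenever $A$ meets $I_{n,j}$. The first sum in (2.7) then equals $\langle q_n,\chi_A\rangle$, and in the limit
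$$F(\chi_A)-F(0)=\langle q_\varrho,\chi_A\rangle.$$
If $\varrho$ ranks $z$, every set $\{z>\xi\}$ has this form up to a null set. Integration over $\xi$ gives b).

For general $A$, we have $\chi_AZ_{n,j}\le Z_{n,j}$. Under (S), Lemma 1.1 b) yields $D(\chi_AZ_{n,j})\ge D(Z_{n,j})$. Hence (2.7) gives
$$F(\chi_A)-F(0)\ge\langle q_\varrho,\chi_A\rangle.$$
Taking $A=\{z>\xi\}$ and integrating over $\xi$ proves c). □

With this lemma we obtain the exact relaxation result.

**Theorem 2.2.** *Assume* (S)*. Then problem* (2.2) *is convex. Problems* (1.1) *and* (2.2) *have minimizers, and their optimal values coincide. If $z$ minimizes* (2.2)*, then for almost all $\xi\in(0,1)$ the control $z^\xi$, given by*
$$u_i(t)=\big|\{r\in(0,u_b):z(i,t,r)>\xi\}\big|,\qquad v_i=\chi_{\{u_i>0\}},$$
*is a global minimizer of* (1.1)*.*

*Proof.* By Lemma 2.1 b) and c),
$$\hat F(z)=F(0)+\max_\varrho\,\langle q_\varrho,z\rangle. \tag{2.8}$$
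Thus $\hat F$ is convex and Lipschitz with constant $P|X|^{1/2}$. The functional $R$ is proper, convex and lower semicontinuous, and its domain is bounded in $L^2(X)$. It therefore attains its minimum.

Let $z$ be a minimizer. By (2.1),
$$R(z)=\int_0^1H(z^\xi)\,d\xi,$$
while $H(z^\xi)=R(z^\xi)\ge R(z)$ for almost all $\xi$. Hence $H(z^\xi)=\min R\le\inf H$ for almost all $\xi$. □

Formula (2.8) also leads to an optimality condition. Let $\mathcal Q$ be the closed convex hull in $L^2(X)$ of all $q_\varrho$.

**Theorem 2.3.** *Assume* (S)*. Then*
$$\min_\Theta H=F(0)+\max_{q\in\mathcal Q}\ \min_{z\in\Theta}\big(\langle q,z\rangle+E(z)\big). \tag{2.9}$$
*A control $\bar z\in\Theta$ is globally optimal if and only if there is $q\in\mathcal Q$ such that $\bar z$ solves the inner problem in* (2.9) *and $F(\bar z)=F(0)+\langle q,\bar z\rangle$.*

*Proof.* The maximum in (2.8) does not change when it is taken over the convex, weakly compact set $\mathcal Q$. On $\tilde\Theta\times\mathcal Q$, the function $\langle q,z\rangle+E(z)$ is convex and lower semicontinuous in $z$, and affine and weakly continuous in $q$. Sion's minimax theorem [22] gives (2.9) with $\tilde\Theta$ in the inner problem. By (2.1), the inner minimum is attained in $\Theta$.

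For all $q\in\mathcal Q$ and $z\in\Theta$, we have
$$H(z)\ge F(0)+\langle q,z\rangle+E(z).$$
This shows that the condition is sufficient. If $\bar z$ is optimal and $q$ attains the maximum in (2.9), then
$$H(\bar z)\le F(0)+\langle q,\bar z\rangle+E(\bar z)\le H(\bar z).$$
Equality in both places gives the condition. □

After pointwise minimization over $u$, the inner problem in (2.9) consists of a linear term in $v$ and the total variation. This is the auxiliary problem studied in [7]. Thus a single problem of that type certifies global optimality for the nonlinear equation.

Next, we add an energy price and show that thresholding is generically unnecessary.

**Theorem 2.4.** *Assume* (S)*, and replace each $c_i(t,u)$ by $c_i(t,u)+\theta u$. For all but countably many $\theta\in\mathbb R$, problem* (2.2) *has exactly one minimizer. This minimizer is binary and is the unique global minimizer of* (1.1)*.*

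*Proof.* The new objective is $R+\theta W$, where $W(z)=\sum_i\int_0^Tw[z]_i\,dt$. Its minimal value is a finite concave function of $\theta$, so it is differentiable outside a countable set. At a point of differentiability, $W(z)$ equals the derivative for every minimizer $z$.

Fix such a $\theta$ and a minimizer $z$. By Theorem 2.2, almost all $z^\xi$ are minimizers. They are ordered and have the same value of $W$, so they coincide. Hence $z=\int_0^1z^\xi\,d\xi$ is binary. The minimizers thus form a convex set of binary functions, which must be a single point. □

## 3. Global convergence of sequential relaxation

An evaluation of $\hat F$, or of its subgradient $q_\varrho$, involves a continuum of PDE solves. We now show that two state solves and two adjoint solves per step suffice. The reason is that the right-hand side of (2.6) decays faster than $2^{-n}$. One randomly chosen term of (2.5) therefore gives an unbiased estimate of $q_\varrho$ with bounded variance.

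---

**Algorithm 1** Sequential relaxation with random linearization points

**Require:** Number of steps $N$. Set $\lambda=\sqrt N$ and $z^0=0$, and compute $D(0)$.

**for** $k=0,\dots,N-1$ **do**

(1) Choose a ranking $\varrho_k$ of $z^k$.

(2) Independently of all earlier draws, draw $n\ge1$ with probability $\frac1{n(n+1)}$. Then draw $j$ uniformly from the odd integers in $(0,2^n)$.

(3) Solve the state and adjoint equations for the inputs $w[Z_{n,j}]$ and $w[Z_{n,j-1}]$ defined by $\varrho_k$, and set
$$\hat q^k=D(0)+n(n+1)2^{n-1}\Delta_{n,j}.$$

(4) Let $z^{k+1}$ be the solution of
$$\min_{z\in\tilde\Theta}\ \langle\hat q^k,z\rangle+E(z)+\frac\lambda2\|z-z^k\|^2. \tag{3.1}$$

**end for**

**Return** the threshold $\bar z^\xi$ of $\bar z=\frac1N\sum_{k=1}^Nz^k$, with $\xi$ drawn independently and uniformly from $(0,1)$.

---

Subproblem (3.1) is strongly convex, contains no PDE, and splits into $M$ independent problems. For binary $z$ and $z^k$, its penalty is an $L^1$ distance, as in [7]. There are two essential changes from the scheme proposed there. Thresholding is postponed to the end, and the linearization points are random level sets of a ranking of the iterate. No acceptance test is needed.

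The following theorem is the main result.

**Theorem 3.1.** *Assume* (S)*. Algorithm 1 uses $2N+1$ state solves, $2N+1$ adjoint solves and $N$ subproblems* (3.1)*. If these are carried out exactly, its output is almost surely feasible for* (1.1)*, and*
$$\mathbb E\,H(\bar z^\xi)-\min_\Theta H\le\frac C{\sqrt N}. \tag{3.2}$$
*The constant $C$ depends only on*
$$d,\ |\Omega|,\ T,\ a,\ \Lambda,\ |f(0)|,\ |\phi'(0)|,\ \|y_0\|_\infty,\ \|g\|_\infty,\ \nu u_b,$$
*and it grows at most polynomially in $1/a$. In particular, for given $\nu$ it is independent of $M$, $\omega_i$, $c_i$, $u_a$ and $\beta$.*

*Proof.* Let $\mathbb E_k$ denote expectation conditional on the draws before step $k$, and put $q^k=q_{\varrho_k}$. There are $2^{n-1}$ admissible values of $j$. By (2.6),
$$\mathbb E_k\|\hat q^k-D(0)\|^2=\sum_{n\ge1}n(n+1)2^{n-1}\sum_{j\text{ odd}}\|\Delta_{n,j}\|^2\le\frac{C_1}2\sum_{n\ge1}n(n+1)2^{-n/9}=:C_2<\infty.$$
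In particular, $\hat q^k$ is integrable, and (2.5) gives
$$\mathbb E_k\hat q^k=q_0+\sum_{n\ge1}(q_n-q_{n-1})=q^k. \tag{3.3}$$
Put $L=P|X|^{1/2}$. Since $\|D(0)\|\le L$, we also have
$$\mathbb E_k\big(L+\|\hat q^k\|\big)^2\le\sigma^2:=8L^2+2C_2. \tag{3.4}$$

Let $z^*$ minimize (2.2), and write $d_k=\|z^k-z^*\|$ and $s_k=\|z^{k+1}-z^k\|$. Strong convexity of (3.1) implies
$$E(z^{k+1})-E(z^*)\le-\langle\hat q^k,z^{k+1}-z^*\rangle+\frac\lambda2\big(d_k^2-d_{k+1}^2-s_k^2\big).$$
The Lipschitz bound for $\hat F$ and Lemma 2.1 b), c) give
$$\hat F(z^{k+1})-\hat F(z^*)\le Ls_k+\langle q^k,z^k-z^*\rangle.$$
We add these two inequalities and use
$$\big(L+\|\hat q^k\|\big)s_k-\frac\lambda2s_k^2\le\frac{(L+\|\hat q^k\|)^2}{2\lambda}.$$
The result is
$$R(z^{k+1})-R(z^*)\le\langle q^k-\hat q^k,z^k-z^*\rangle+\frac{(L+\|\hat q^k\|)^2}{2\lambda}+\frac\lambda2\big(d_k^2-d_{k+1}^2\big).$$

The first term on the right has mean zero by (3.3). We take expectations and average over $k$. Using (3.4), $d_0^2\le|X|$ and the convexity of $R$, we obtain
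$$\mathbb E\,R(\bar z)-R(z^*)\le\frac{\sigma^2}{2\lambda}+\frac{\lambda|X|}{2N}=\frac{\sigma^2+|X|}{2\sqrt N}.$$

Since $\bar z\in\tilde\Theta$, its threshold is almost surely feasible. By (2.1), $\mathbb E\,H(\bar z^\xi)=\mathbb E\,R(\bar z)$, and by Theorem 2.2, $R(z^*)=\min H$. This proves (3.2). The statements on $C$ follow from $|X|\le\nu u_bT|\Omega|$, the definition of $P$, and the bounds for $K$ and $\Gamma$. □

By Markov's inequality, a run with $N\ge4C^2\varepsilon^{-2}$ returns a global $\varepsilon$-minimizer with probability at least $1/2$. The best of $\ell$ independent runs does so with probability at least $1-2^{-\ell}$. In the generic situation of Theorem 2.4, the controls converge as well.

**Corollary 3.2.** *Assume* (S)*, and suppose that* (2.2) *has a unique minimizer. Then the controls $(u,v)$ returned by Algorithm 1 converge in probability in $L^1(0,T)$ to the global minimizer of* (1.1) *as $N\to\infty$.*

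*Proof.* The minimizer $z^*$ is binary by Theorem 2.2. By uniqueness, every minimizing sequence $(z_l)$ of $R$ converges weakly to $z^*$. Since $0\le z_l\le1$,
$$\|z_l-z^*\|_{L^1(X)}=\langle1-2z^*,z_l-z^*\rangle\to0.$$
Hence for each $\delta>0$ there is $\varepsilon>0$ such that every $\varepsilon$-minimizer lies within $L^1$ distance $\delta$ of $z^*$. By (3.2) and Markov's inequality, $\bar z^\xi\to z^*$ in probability in $L^1(X)$. Finally, for $z\in\Theta$,
$$\|z-z^*\|_{L^1(X)}=\sum_i|\omega_i|\,\|u_i-u_i^*\|_{L^1},\qquad u_a|v_i-v_i^*|\le|u_i-u_i^*|.\qquad\square$$

Linearizing only at the current control gives no such guarantee.

**Example 3.3.** We consider an ignition problem with $M=1$, $\omega=\omega_1$, $y_0=g=0$ and
$$\phi(r)=-r,\qquad f(r)=\kappa\big(\sqrt{1+r^2}-1\big),\qquad c_1(t,u)=2|\omega|u,$$
where $\kappa>0$. Conditions (1.2) and (S) hold.

At $w=0$, the state vanishes and $p_0(t)=-S(T-t)1\ge-1$. The objective linearized at this point is at least $|\omega|\int_0^Tw\,dt$. Its only minimizer is $w=0$, and the same holds with any trust region or distance penalty centered there. Sequential linearization started with the device off thus never moves and returns the value $0$.

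Now fix $\kappa$ so large that
$$\int_0^Te^{\kappa t}\int_\Omega S(t)\chi_\omega\,dx\,dt\ge3|\omega|T.$$
Since $f(r)\ge\kappa(r-1)$, comparison shows that the control $v\equiv1$, $u\equiv u_b$ satisfies
$$H\le|\Omega|e^{\kappa T}-|\omega|Tu_b.$$
The right-hand side tends to $-\infty$ as $u_b\to\infty$.

## 4. Necessity of the sign condition

We now show that (S) cannot be weakened as a condition on the pair $(f,\phi)$. We begin with an elementary observation.

**Lemma 4.1.** *Suppose that* (S) *fails, and let $A_1,A_2:[-\Lambda,\Lambda]\to(0,\infty)$ be continuous. Then there are $r_1,r_2\in\mathbb R$ with*
$$\phi''(r_2)\,A_1(f'(r_1))+\phi'(r_2)f''(r_1)\,A_2(f'(r_1))>0. \tag{4.1}$$

*Proof.* Suppose first that $\phi''(r_2)>0$ for some $r_2$. Since $f'$ is bounded, $\inf|f''|=0$. The ratio $A_2/A_1$ is bounded, so any $r_1$ with sufficiently small $|f''(r_1)|$ satisfies (4.1).

Otherwise $\phi$ is concave, and $\phi'(r)f''(r_1)>0$ for some $r$ and $r_1$. Let $J=(-\infty,r]$ if $\phi'(r)>0$, and $J=[r,\infty)$ if $\phi'(r)<0$. On $J$, the function $\phi'$ keeps its sign and $|\phi'|\ge|\phi'(r)|$. Moreover, $\inf_J|\phi''|/|\phi'|=0$, since otherwise $|\phi'|$ would grow exponentially, contrary to (1.2). We choose $r_2\in J$ at which this ratio is sufficiently small. □

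**Theorem 4.2.** *Let $f,\phi$ satisfy* (1.2) *but not* (S)*, and let $T>0$.*

a) *Let $M=1$, and let $\Omega$, $\omega_1$ and $a$ be arbitrary. There are bounded $y_0,g$ and a level $u_a=u_b>0$ such that $R$ is not convex, whatever $\beta$ and $c_1$ are.*

b) *Let $\Omega=(0,1)^d$. There are fixed $y_0$, $g$, $u_a=u_b$, $\beta$ and $\varepsilon_0>0$ such that computing the optimal value of* (1.1) *up to the error $\varepsilon_0$ is NP-hard. The input consists of a rational $a>0$, constant rational costs $c_1,\dots,c_M$, and finite unions of rational boxes $\omega_1,\dots,\omega_M$ with $\nu=2$. This remains true if $1/a$ is polynomially bounded in the input length.*

*Proof.* a) Let $h_1,h_2$ be the indicator functions of two disjoint compact intervals of positive length in $(0,T)$. Let $y$ and $p$ be the state and adjoint for $w=0$. Let $\zeta_l$, $l=1,2$, solve
$$\partial_t\zeta_l-a\Delta\zeta_l=f'(y)\zeta_l+h_l\chi_{\omega_1}$$
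with zero initial and boundary values. By (1.3), the difference quotients of the state in the directions $h_1$, $h_2$, $h_1+h_2$ converge uniformly to $\zeta_1$, $\zeta_2$, $\zeta_1+\zeta_2$. Taylor expansion in (1.4) then gives
$$\lim_{s\downarrow0}\frac{\Phi(sh_1+sh_2)-\Phi(sh_1)-\Phi(sh_2)+\Phi(0)}{s^2}=\int_\Omega\big[\phi''(y)\zeta_1\zeta_2\big]_{t=T}+\int_Qp\,f''(y)\,\zeta_1\zeta_2. \tag{4.2}$$

We choose the data so that the right-hand side is positive. Given $r_1,r_2$, take smooth, uniformly bounded functions $\eta_n$ with $\eta_n=r_1$ on $[0,T-1/n]$ and $\eta_n(T)=r_2$. Take $\psi_n\in C_c^\infty(\Omega;[0,1])$ with $\psi_n\to1$ pointwise. Then $y=\eta_n(t)\psi_n(x)$ is the uncontrolled state for the bounded data
$$y_0=r_1\psi_n,\qquad g=\partial_ty-a\Delta y-f(y).$$

As $n\to\infty$, we have $y\to r_1$ on $Q$ and $y(T)\to r_2$ on $\Omega$, pointwise and boundedly. Put $\mu=f'(r_1)$. By (1.3), the functions $\zeta_l$ and $p$ remain bounded and converge in $C([0,T];L^2(\Omega))$ to
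$$\zeta_l^\mu(t)=\int_0^te^{\mu(t-s)}h_l(s)\,S(t-s)\chi_{\omega_1}\,ds\qquad\text{and}\qquad\phi'(r_2)\,e^{\mu(T-t)}S(T-t)1.$$
Hence the right-hand side of (4.2) tends to the left-hand side of (4.1), with
$$A_1(\mu)=\int_\Omega\zeta_1^\mu(T)\zeta_2^\mu(T),\qquad A_2(\mu)=\int_Qe^{\mu(T-t)}\big(S(T-t)1\big)\zeta_1^\mu\zeta_2^\mu.$$
Both functions are continuous, and they are positive because $G>0$. By Lemma 4.1, we can fix $r_1,r_2$, then $n$, and then $s>0$ such that the numerator in (4.2) is positive.

Set $u_a=u_b=s$, and let $z_1,z_2\in\Theta$ represent $sh_1,sh_2$. Since the intervals are separated, $E(z_1+z_2)=E(z_1)+E(z_2)$, and $E(0)=0$. Therefore
$$2R\Big(\frac{z_1+z_2}2\Big)=H(z_1+z_2)+H(0)>H(z_1)+H(z_2)=R(z_1)+R(z_2).$$

b) We first fix the data. Consider the ordinary differential equation
$$\eta'=f(\eta)+g(t)+s,\qquad\eta(0)=y_0\in\mathbb R,$$
and put $\Psi(s)=\phi(\eta(T))$. The argument of a) applies without the space variable and with $h_1=h_2=1$. In this case
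$$\zeta^\mu(t)=\int_0^te^{\mu\tau}d\tau,\qquad A_1(\mu)=\zeta^\mu(T)^2,\qquad A_2(\mu)=\int_0^Te^{\mu(T-t)}\zeta^\mu(t)^2\,dt.$$
We obtain a constant $y_0$, a smooth function $g(t)$ and $s>0$ such that
$$\delta:=\Psi(2s)-2\Psi(s)+\Psi(0)>0.$$
We fix these data and set $u_a=u_b=s$. With $\gamma=\frac12(\Psi(2s)-\Psi(0))$, we have
$$\Psi\big(s(v+v')\big)=\Psi(0)+\gamma(v+v')-\frac\delta2|v-v'|\qquad\text{for }v,v'\in\{0,1\}. \tag{4.3}$$

We reduce from the maximum cut problem. There is $\rho>0$ such that it is NP-hard to compute, up to the additive error $\rho$, the largest fraction $\mathrm{mc}$ of the edges of a graph that a bipartition can cut [23].

Let a graph with vertices $1,\dots,M$, with $n$ edges and without isolated vertices be given. Divide $\Omega$ into the slabs
$$\Omega_l=\Big(\frac{l-1}n,\frac ln\Big)\times(0,1)^{d-1},\qquad l=1,\dots,n,$$
one for each edge. Let $\omega_i$ be the union of the slabs whose edges contain $i$, so that $\nu=2$. We set
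$$c_i=-\bar c\,\frac{\deg(i)}n,\qquad a=\frac{a_0}{n^2},$$
where the rational numbers $\bar c$ and $a_0>0$ will be chosen independently of the graph.

The states are bounded by $Y$, and $\sum_i|c_i|=2|\bar c|$. The first two terms of $H$ are therefore bounded independently of the graph and of the control. A non-constant binary $v_i$ has $\mathrm{TV}(v_i)\ge1$. For a sufficiently large fixed $\beta$, the minimum is thus attained among the constant controls $v\in\{0,1\}^M$.

For such a control, let $\eta(t,x)$ be the solution without diffusion. On the slab of the edge $\{i,j\}$, it solves the ordinary differential equation with input $s(v_i+v_j)$. We compare $\eta$ with $y$.

For $x\in\Omega_l$, the quantity $1-S(t)\chi_{\Omega_l}(x)$ is at most the probability that the Brownian motion with generator $a\Delta$ started at $x$ leaves $\Omega_l$ by time $t$. A face at distance $r$ from $x$ contributes at most $e^{-r^2/(4at)}$ to this probability. There are $2d$ faces, each of area at most one. Since $\int_\Omega S(t)\chi_{\Omega_l}\le|\Omega_l|$, it follows that
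$$\|S(t)\chi_{\Omega_l}-\chi_{\Omega_l}\|_{L^1}\le2\int_{\Omega_l}\big(1-S(t)\chi_{\Omega_l}\big)\le4d\sqrt{\pi at}. \tag{4.4}$$
The functions $y_0$ and $\partial_t\eta(t)$ are uniformly bounded and constant on each slab. Moreover,
$$\begin{aligned}y(t)-\eta(t)={}&(S(t)-I)y_0+\int_0^t(S(t-\tau)-I)\,\partial_\tau\eta(\tau)\,d\tau\\&+\int_0^tS(t-\tau)\big(f(y)-f(\eta)\big)(\tau)\,d\tau.\end{aligned}$$
Hence (4.4) and Gronwall's lemma give
$$\|y(T)-\eta(T)\|_{L^1}\le C'n\sqrt a=C'\sqrt{a_0},$$
where $C'$ is independent of the graph and of $a_0$.

The function $\phi$ is Lipschitz on $[-Y,Y]$. Summing (4.3) over the edges and minimizing over $v$, we obtain
$$\Big|\min H-\Psi(0)+\frac\delta2\,\mathrm{mc}\Big|\le2|\gamma-\bar cT|+C''\sqrt{a_0}.$$
We choose $\bar c$ and $a_0$ so that the right-hand side is at most $\varepsilon_0:=\delta\rho/8$. An approximation of $\min H$ with error $\varepsilon_0$, together with fixed rational approximations of $\Psi(0)$ and $\delta$, then determines $\mathrm{mc}$ up to $\rho$. □

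Theorems 2.2 and 4.2 a) together show that, under (1.2), *the relaxation* (2.2) *is convex for all data if and only if* (S) *holds.* Under (S), Theorem 3.1 treats instances of the form in Theorem 4.2 b) with polynomially many PDE solves and convex subproblems. The pair $f=0$, $\phi(r)=\frac12r^2$ violates (S), so terminal tracking with many actuators and general running costs is NP-hard already for the linear heat equation.

## 5. Conclusion and outlook

We determined the pairs of reactions and terminal costs in the class (1.2) for which the level set relaxation of a continuous-or-off control problem is convex for all data. The underlying property is that the adjoint state decreases when the input increases. It makes the relaxation convex although the terminal cost is concave. The smoothing of the heat equation then allows a subgradient to be sampled from two adjoint states. This yields a globally convergent sequential relaxation method whose number of PDE solves, for bounded overlap, does not grow with the number of actuators.

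Several questions remain. Our complexity bound counts exact PDE solves and exact convex subproblems. We have neither analyzed discretization errors nor tested the method numerically, and we do not know whether the exponent in $O(\varepsilon^{-2})$ is optimal. The hardness result uses many actuators and a small diffusion coefficient, so it does not settle the complexity for a single switch. Finally, Sections 2 and 3 use the equation only through (1.4) and Lemma 1.1. This suggests looking for the same structure in cooperative reaction-diffusion systems and in monotone models of network flow.
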